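# Exact Transporters on Compact Analytic Submanifolds and Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*— The canonical bases of two tangent spaces of a submanifold of $\mathbb{R}^n$ define an isometric vector transport. We ask when this transport, or any other induced by an isotropic transporter, equals parallel transport along short geodesics. We show that a compact connected real-analytic Riemannian manifold has an analytic isometric embedding with this property if and only if it is a symmetric space. Every equivariant embedding of a compact symmetric space has the property, and so do some non-equivariant embeddings of the round sphere. Except in dimension at most three and for homogeneous manifolds, the proof of necessity uses a 2026 preprint that establishes the Blaschke conjecture.**

## I. INTRODUCTION

Riemannian quasi-Newton methods must move vectors between tangent spaces. Parallel transport is the intrinsic way to do so, but in general it requires solving a differential equation. Qi, Gallivan and Absil [1] introduced *transporters*, which use only the two tangent spaces, viewed as subspaces of $\mathbb{R}^n$. Their principal isometric example matches the canonical bases of the two spaces. On the unit sphere, their formula for it and the formula for parallel transport describe the same map. This paper determines the compact analytic manifolds on which such a coincidence can occur.

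The canonical transporter is also known as the direct rotation [2] and as Procrustes alignment. It is used to approximate parallel transport in manifold learning [3], [4] and in the continuation of invariant subspaces [5]. It is exact when the tangent spaces move along a geodesic of the Grassmann manifold (see [5, §3.2]). By results of Vilms [6] and Ferus [7], this covers the extrinsically symmetric submanifolds. Pennec [8] showed that an intrinsic scheme, the pole ladder, is exact on symmetric spaces. Mendes and Radeschi [9] characterized symmetric spaces by a different condition, on virtual immersions. We know of no earlier classification of the manifolds on which a transporter can be exact.

We make three contributions.

(i) We show that the canonical transporter is exact on every equivariantly embedded compact symmetric space, in any representation.

(ii) We prove an intrinsic converse. If an isotropic transporter is exact on a compact connected analytic submanifold, then every irreducible factor of its universal cover is a symmetric space or a Blaschke manifold. Combined with the recent preprint [10], this gives the conclusion that the submanifold is a globally symmetric space.

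(iii) We construct exact embeddings of the round sphere that are not equivariant. The conclusion in (ii) therefore cannot be strengthened to symmetry of the embedding.

Section II recalls transporters and gives a criterion for exactness. Section III states the main results and proves (i). Section IV proves (ii). Section V contains examples, including (iii).

## II. A REVIEW OF TRANSPORTERS

A *transporter* [1] assigns to nearby $d$-dimensional subspaces $\mathcal X,\mathcal Y\subset\mathbb{R}^n$, smoothly, a linear map $\ell(\mathcal X,\mathcal Y)$. This map sends $\mathcal X$ into $\mathcal Y$, vanishes on $\mathcal X^\perp$, and is the identity on $\mathcal X$ when $\mathcal X=\mathcal Y$. The transporter is *isotropic* if $\ell(Q\mathcal X,Q\mathcal Y)=Q\ell(\mathcal X,\mathcal Y)Q^T$ for every orthogonal $Q$.

Let $X,Y$ be orthonormal bases and let $Y^TX=W\Sigma V^T$ be an SVD. The *canonical transporter* is
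$$\ell_c(\mathcal X,\mathcal Y)=YWV^TX^T .$$
It is the orthogonal polar factor of the projection of $\mathcal X$ onto $\mathcal Y$. It is isotropic, and is defined whenever no canonical angle equals $\pi/2$.

Let $M\subset\mathbb{R}^n$ be a compact connected real-analytic submanifold with the induced metric. For $\xi\in T_xM$, put $\gamma_\xi(t)=\exp_x(t\xi)$, $y=\gamma_\xi(1)$ and $\mathrm{Exp}\,\xi=(x,y)$. We say that $\xi$ lies *over* $(x,y)$. Let $P_\xi:T_xM\to T_yM$ be parallel transport along $\gamma_\xi$, let $\Pi_\xi:T_xM\to T_yM$ be the orthogonal projection, and set
$$B_\xi=P_\xi^{-1}\Pi_\xi .$$

*Definition 2.1:* $M$ is *exact* if there is an isotropic transporter $\ell$ such that $P_\xi=\ell(T_xM,T_yM)|_{T_xM}$ for all sufficiently short $\xi$.

*Lemma 2.2:* The following are equivalent.

(a) $M$ is exact.

(b) Every $B_\xi$ is symmetric. Equivalently, in the inner product of $\mathbb{R}^n$,
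$$\langle u,P_\xi v\rangle=\langle v,P_\xi u\rangle\qquad\text{for all }x\in M\text{ and }\xi,u,v\in T_xM. \tag{1}$$

(c) $P_\xi=\ell_c(T_xM,T_yM)|_{T_xM}$ whenever no canonical angle between $T_xM$ and $T_{\gamma_\xi(t)}M$, $0\le t\le1$, equals $\pi/2$.

*Proof:* Assume (a). Let $u_i$ and $v_i$ be canonical bases of $T_xM$ and $T_yM$. The spaces $\mathrm{span}(u_i,v_i)$ are mutually orthogonal. The map that is $-1$ on one of them and $+1$ on its complement preserves both tangent spaces, so it commutes with $\ell$. Hence $\ell u_i\in\mathbb{R}v_i$. Thus $P_\xi$ and $\Pi_\xi$ are both diagonal in these bases, and $B_\xi$ is symmetric for short $\xi$. Analyticity gives (b).

Assume (b). Under the hypothesis of (c), $B_{t\xi}$ is symmetric and nonsingular for $0\le t\le1$, and $B_0=I$. So $B_\xi$ is positive definite, and $\Pi_\xi=P_\xi B_\xi$ is the polar decomposition. Finally, (c) implies (a). ∎

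Condition (1) makes sense for any analytic isometric immersion of a complete connected manifold, and we also call such immersions exact. It is inherited by covering spaces and by totally geodesic submanifolds.

## III. EXACT TRANSPORT AND SYMMETRIC SPACES

*Theorem 3.1:* Let $M\subset\mathbb{R}^n$ be a compact symmetric space in the induced metric. Suppose that the identity component of its isometry group preserves Euclidean distances between points of $M$, as happens for an equivariant embedding. Then $M$ is exact.

*Proof:* Put $k(x,y)=-\frac12\|x-y\|^2$. Its mixed differential at $(x,y)$ is the ambient pairing $T_xM\times T_yM\to\mathbb{R}$.

Every geodesic symmetry $s$ preserves $k$. Indeed, given $x$ and $y$, choose a symmetry $s'$ that exchanges them. Then $s=(ss')s'$, and $ss'$ lies in the identity component.

Now let $s$ be the symmetry at $\gamma_\xi(1/2)$. It satisfies $ds(u)=-P_\xi u$ and $ds(P_\xi v)=-v$. Invariance of the mixed differential gives $\langle u,P_\xi v\rangle=\langle P_\xi u,v\rangle$. ∎

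The midpoint symmetry plays the same role in [8].

A *Blaschke manifold* is a compact Riemannian manifold whose injectivity radius equals its diameter. The following is our main result. Its proof does not use [10].

*Theorem 3.2:* Let $M\subset\mathbb{R}^n$ be compact, connected, real-analytic and exact.

(a) Every irreducible de Rham factor of the universal cover of $M$ is a symmetric space or a Blaschke manifold.

(b) If $M$ is locally symmetric, then it is globally symmetric.

Theorem 1.1 of the preprint [10] states that every connected Blaschke manifold is a compact rank-one symmetric space. This is classical in dimension at most three and for homogeneous manifolds [11, Ch. 7 and App. D], [12].

*Corollary 1 (using [10], unless $M$ is homogeneous or $\dim M\le3$):* A compact connected real-analytic Riemannian manifold $M$ has an exact analytic isometric embedding in some $\mathbb{R}^n$ if and only if it is a symmetric space.

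*Proof:* Necessity follows from Theorem 3.2 and the classification just quoted. For sufficiency, a compact Riemannian manifold has an isometric embedding that is equivariant under its isometry group [13]. For a symmetric space this embedding is an orbit map, hence analytic, and Theorem 3.1 applies. ∎

For example, the only closed surfaces with an exact analytic embedding are round spheres, round projective planes and flat tori.

## IV. RIGIDITY OF EXACT SUBMANIFOLDS

Exactness leaves only finitely many possible parallel transports along the geodesics joining a generic pair of points. We show that when the holonomy is transitive, geodesics with the same transport must be collinear. This forces all geodesics to close, and then to minimize for half their period. The reduction to transitive holonomy follows the use of the Berger–Simons theorem in rank rigidity, as in [14].

### A. Finitely Many Transports

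For an exact immersion, call $\xi$ *regular* if $\mathrm{Exp}$ is nonsingular at $\xi$ and $\lambda+\mu\ne0$ for all eigenvalues $\lambda,\mu$ of $B_\xi$, equal or not. The remaining vectors form the zero set of an analytic function that does not vanish on the zero section. They and their image under $\mathrm{Exp}$ therefore have measure zero.

*Lemma 4.1:* If $\xi,\eta$ are regular and lie over the same pair, then $P_\xi^{-1}P_\eta$ is an involution. For fixed $\xi$ it has finitely many possible values.

*Proof:* With $\Pi=\Pi_\xi=\Pi_\eta$, we have $B_\xi^2=\Pi^*\Pi=B_\eta^2$. By regularity, each of $B_\xi$ and $B_\eta$ is a nonzero scalar on each eigenspace of $\Pi^*\Pi$. So $P_\xi^{-1}P_\eta=B_\xi B_\eta^{-1}$ is $\pm I$ on each eigenspace. ∎

An orthogonal involution close to $I$ equals $I$. Hence if $P_\xi=P_\eta$, the equality persists when $\xi$ and $\eta$ are continued to nearby pairs by the inverse function theorem.

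### B. Closed Geodesics

Until the end of Section IV-D, let $N$ be an irreducible de Rham factor of the universal cover $\tilde M$ that is not symmetric. Write $d=\dim N\ge2$. Let $SN$ be the unit tangent bundle and $\Phi_t$ its geodesic flow. By the Berger–Simons theorem [15], the holonomy group of $N$ is transitive on the unit sphere.

*Lemma 4.2:* Let $h$ be an isometry of $N$ and let $O\subset N\times N$ be open. Suppose that $\xi,\eta:O\to TN$ are smooth and satisfy
$$\mathrm{Exp}\,\xi(x,y)=(x,y),\qquad \mathrm{Exp}\,\eta(x,y)=(x,h(y)),\qquad P_\eta=dh\circ P_\xi .$$
Then $\xi$ and $\eta$ are linearly dependent at every point of $O$.

*Proof:* Take a connected analytic chart $D\subset N$, and let $v$ range over its coordinate fields. Where $\mathrm{Exp}$ is nonsingular, define vector fields $Z_v$ on $TD$ by
$$d\,\mathrm{Exp}\,(Z_v(\zeta))=(v,P_\zeta v).$$
By the first variation formula, they annihilate $\|\zeta\|^2$.

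The vector $Z_v(\zeta)$ has horizontal part $v$ and vertical part $J'(0)$, where $J$ is the Jacobi field with $J(0)=v$ and $J(1)=P_\zeta v$. The Jacobi equation gives $J'(0)=O(\|\zeta\|^2)$. Identify the sphere bundle of radius $\epsilon$ with $SN$ by scaling. The fields $Z_v$ then depend analytically on $\epsilon$, and at $\epsilon=0$ they are the horizontal lifts.

Any two points of $SN$ are joined by a horizontal path, since the holonomy is transitive. For analytic fields, this implies that their iterated brackets span every tangent space (Nagano [16]). So for small $\epsilon$, the brackets of the $Z_v$ span a space of dimension $2d-1$ at some point.

Multiplying the $Z_v$ by the Jacobian determinant of $\mathrm{Exp}$ makes them analytic on all of $TD$. Their brackets therefore span the kernel of $d\|\zeta\|^2$ on an open dense subset of $TD$.

On $O$, the first variation formula and the hypothesis give
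$$d(\tfrac12\|\xi\|^2)(v,w)=\langle P_\xi\xi,w\rangle-\langle\xi,v\rangle,\qquad
d(\tfrac12\|\eta\|^2)(v,w)=\langle P_\xi\eta,w\rangle-\langle\eta,v\rangle .$$
Regard $\|\eta\|^2$ as a function on the open set $\xi(O)$. It is annihilated by the $Z_v$, hence by their brackets. The two differentials are thus linearly dependent on a dense set, and by continuity everywhere. Set $w=0$. ∎

*Lemma 4.3:* The flow $\Phi_t$ is periodic. In particular, $N$ is compact.

*Proof:* Write $\tilde M=N\times N'$. After passing to a finite cover of $M$, all deck transformations are product maps. Choose $x,y\in M$ such that every vector over $(x,y)$ is regular.

The $N$-components of these vectors have unbounded length. If $N$ is noncompact, this holds because the lifts of $y$ come within a bounded distance of every point of $\tilde M$. If $N$ is compact, any two of its points are joined by infinitely many geodesics [17]. Here these are nondegenerate, so only finitely many have length below a given bound.

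By Lemma 4.1, two of the vectors have the same parallel transport and have $N$-components $\xi,\eta$ with $0<\|\xi\|<\|\eta\|$. Continue both, varying only the $N$-coordinates of the endpoints. Lemma 4.2 applies, with $h$ the $N$-part of a deck transformation. Hence $\eta=\lambda\xi$ with $|\lambda|>1$.

Put $V=P_\xi\xi/\|\xi\|$ and $\tau=(\lambda-1)\|\xi\|\neq0$. Applying $P_\eta=dh\circ P_\xi$ to $\xi/\|\xi\|$ gives $dh(V)=\Phi_\tau V$. The map from the pair of endpoints to $V$ is a submersion. So this identity holds on an open subset of $SN$, with $\tau$ a smooth function of $V$.

The left side preserves the canonical contact form $\alpha$, while the right side pulls it back to $\alpha+d\tau$. Thus $\tau$ is locally constant, and by analyticity $dh=\Phi_\tau$ on all of $SN$. Finally,
$$\Phi_\tau V=-dh(-V)=-\Phi_\tau(-V)=\Phi_{-\tau}V,$$
so $\Phi_{2\tau}$ is the identity. ∎

Rescale so that the least common period is $2\pi$.

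### C. Continuation of Geodesics

We now work in $N$, which has an exact immersion. Let $\mathcal S\subset TN$ consist of the non-regular vectors and all multiples of the unit vectors whose least period is below $2\pi$. The latter unit vectors lie in finitely many proper analytic sets, namely the fixed sets of maps $\Phi_{2\pi/k}$ with $k\ge2$. So $\mathcal S$ is closed, subanalytic and of measure zero.

Lemma 4.1, and Lemma 4.2 with $h$ the identity, give the following.

> (∗) If $\xi,\eta\notin\mathcal S$ lie over the same pair and $P_\xi$ is close to $P_\eta$, then $P_\xi=P_\eta$ and $\xi,\eta$ are linearly dependent.

A geodesic is injective on intervals shorter than the injectivity radius. Hence:

> (∗∗) Every vector of $TN$ has a neighborhood in which $\mathrm{Exp}$ is injective outside $\mathcal S$.

For an analytic path $p$ in $N\times N$, call a parameter $t$ *good* if $p(t)\notin\mathrm{Exp}\,\mathcal S$. Call $p$ *admissible* if almost every parameter is good. A *lift* of $p$ is a continuous path $\xi(t)$ with $\mathrm{Exp}\,\xi(t)=p(t)$.

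*Lemma 4.4:* Let $p$ be admissible on a compact interval and let $t_0$ be good. Every vector over $p(t_0)$ extends to a lift. Along this lift, $\|\xi(t)\|$ changes by at most the total distance traveled by the two endpoints. Two lifts that agree at one parameter agree everywhere.

*Proof:* By (∗∗) and the density of good parameters, the set where two lifts agree is open. It is also closed, which proves uniqueness.

The bound on $\|\xi(t)\|$ follows from the first variation formula for any partial lift that is smooth off a finite set. Choose $\rho$ larger than the resulting bound. The set
$$T=\{t:\ p(t)\in\mathrm{Exp}(\mathcal S\cap\{\|\xi\|\le\rho\})\}$$
is compact, subanalytic and null, hence finite. Away from $T$, the lift continues by compactness and the inverse function theorem.

Suppose it approaches $t_1\in T$, say from the left. For small $\delta$, its graph over $(t_1-\delta,t_1)$ is a connected component of the relatively compact semianalytic set
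$$\{(t,\xi):\ t_1-\delta<t<t_1,\ \|\xi\|<\rho,\ \mathrm{Exp}\,\xi=p(t)\}.$$
It is therefore a semianalytic curve and has a convergent Puiseux expansion [18]. That is, $\xi(t_1-s^k)=\zeta(s)$ for small $s>0$, with $\zeta$ analytic at $0$. Take $k$ minimal.

The identity $\mathrm{Exp}\,\zeta(s)=p(t_1-s^k)$ holds for both signs of $s$. If $k$ were even, (∗∗) would give $\zeta(-s)=\zeta(s)$, contradicting minimality. So $k$ is odd, and negative values of $s$ continue the lift past $t_1$. ∎

For $U\in SN$ put
$$p_U(t)=(\gamma_U(-t),\gamma_U(t))=\mathrm{Exp}(2t\,\Phi_{-t}U).$$
The analytic map $(U,t)\mapsto p_U(t)$ is nonsingular almost everywhere. By Fubini's theorem, $p_U$ is admissible for almost every $U$.

*Lemma 4.5:* Let $p_U$ be admissible and let $\xi(t)$ be a lift near $t=0$ with $\xi(0)\neq0$. Then the loop $\gamma_{\xi(0)}$ is a closed geodesic whose length is a multiple of $\pi$.

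*Proof:* Reversing the geodesic $\gamma_{\xi(-t)}$ gives a second lift,
$$\eta(t)=-P_{\xi(-t)}\xi(-t),\qquad P_{\eta(t)}=P_{\xi(-t)}^{-1}.$$
For a loop, $\Pi=I$. So (1) shows that the orthogonal map $P_{\xi(0)}$ is symmetric, and therefore $P_{\eta(0)}=P_{\xi(0)}$. By (∗), for small good $t$ we have $P_{\eta(t)}=P_{\xi(t)}$ and $\eta(t)=\lambda(t)\xi(t)$. Moreover $|\lambda(t)|\to1$.

We cannot have $\eta(0)=\xi(0)$, since a geodesic equal to its own reversal has zero velocity at its midpoint. Thus $\eta(0)=-\xi(0)$, which says that the loop is closed, and $\lambda(t)<0$.

With $V=\xi(t)/\|\xi(t)\|$, equality of the transports gives
$$\Phi_{\|\xi(t)\|}V=\Phi_{-\|\eta(t)\|}V.$$
Since $\xi(t)\notin\mathcal S$, it follows that $\|\xi(t)\|+\|\eta(t)\|\in2\pi\mathbb Z$. Let $t\to0$. ∎

### D. Exclusion of Short Loops

We use two known facts about a simply connected $d$-manifold $N$ all of whose geodesics are closed. Both are recalled in the introduction of [19].

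1. The index of each closed geodesic in the free loop space is congruent to $d-1$ modulo $2$ (Wilking [20]).
2. $N$ has the integral cohomology ring of a compact rank-one symmetric space (Bott–Samelson, see [11], and McCleary [21]).

Let the generator of that ring have degree $m+1\ge2$. The Eilenberg–Moore spectral sequence, which collapses for degree reasons, gives the mod 2 Betti numbers of the based loop space $\Omega$:
$$\sum_k b_kz^k=\frac{1+z^m}{1-z^{m+d-1}}. \tag{2}$$

Let $F\subset SN$ be the fixed set of the involution $\Phi_\pi$. It is a closed submanifold whose components have positive codimension.

*Lemma 4.6:* Suppose that $p_U$ is admissible and that $x=\gamma_U(0)$ is a regular value of the projection $F\to N$. Then the length of every geodesic loop at $x$ is a multiple of $2\pi$.

*Proof:* Let $F_x=F\cap T_xN$, and let $Z\subset T_xN$ be the set of vectors over $(x,x)$.

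*Step 1: nondegeneracy.* For $V\in F_x$, the normal Jacobi fields along $\gamma_V$ are $2\pi$-periodic. They split as $E_+\oplus E_-$, according to whether $J(t+\pi)=\pm J(t)$. The two summands are symplectic and symplectically orthogonal.

Since $x$ is a regular value, the vectors $J(0)$ with $J\in E_+$ fill $V^\perp$. By orthogonality, no nonzero field in $E_-$ vanishes at $0$. If $J=J_++J_-$ vanishes at $0$ and at an odd multiple of $\pi$, then $J_\pm(0)=0$. So $J\in E_+$, and $J$ is tangent to $F_x$.

Thus, for odd $k$, the loops in $k\pi F_x$ form nondegenerate critical manifolds of the energy on $\Omega$. The same holds for the spheres of radius $2k\pi$, $k\geq1$, and for the zero vector. Each of these sets is open and closed in $Z$.

The dimension of $F_x$ at $V$ is $\nu=\dim E_+-(d-1)$. As $\dim E_+$ is even and less than $2d-2$,
$$\nu\equiv d-1 \pmod 2,\qquad 0\le\nu\le d-3. \tag{3}$$

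*Step 2: there are no other loops.* Let $C$ be a connected component of the analytic set $Z$. The norm is constant on $C$ by the first variation formula, so $C$ is compact. Choose a relatively compact open neighborhood $\mathcal V\subset TN$ of $C$ whose closure meets $Z$ only in $C$. Choose a coordinate ball $O$ about $(x,x)$ that is disjoint from $\mathrm{Exp}\,\partial\mathcal V$, and a good $t_0>0$ with $p_U([-t_0,t_0])\subset O$.

The set $O\cap\mathrm{Exp}\,\mathcal V$ has interior points. Almost all of them lie outside $\mathrm{Exp}\,\mathcal S$ and are joined to $p_U(t_0)$ by an admissible coordinate segment. Lift such a segment starting in $\mathcal V$, and then lift $p_U$ on $[-t_0,t_0]$. The lifts cannot leave $\mathcal V$, so $\xi(0)\in C$. By Lemma 4.5, $C$ meets one of the sets of Step 1, and hence is contained in it.

*Step 3: $F_x$ is empty.* Suppose not. Then $d\geq3$ by (3). Let $i$ be the index of the loops of length $2\pi$. Consider a component of $F_x$ of dimension $\nu$ whose loops of length $\pi$ have index $j$.

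The doubled loop has $j$ conjugate points in $(0,\pi)$ and $\nu$ at $\pi$, counted with multiplicity. By periodicity, those in $(\pi,2\pi)$ are also conjugate to $2\pi$, so they number $j$ as well. Therefore
$$i=2j+\nu.$$
Every loop of length at least $3\pi$ has index at least $q:=i+d-1$.

By Morse–Bott theory, the reduced mod 2 homology of $\Omega$ in degrees below $q$ can come only from:

- the homology of the components of $F_x$, each shifted by its index $j$;
- one class of degree $i$, from the sphere of radius $2\pi$.

The periodic Jacobi fields along a loop of length $\pi$ take every value at $x$, and they are null for the index form. So its index in the free loop space is also $j$. Fact 1 and (3) show that $i-j=j+\nu$ is even.

If $j+\nu=0$, then $i=0$ and $q\ge2$. There are then additional classes of degree $0$ and none of degree $1$, so $\Omega$ is disconnected. This is impossible. Hence $j\le i-2$ for every component.

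Now let $j$ be the least of these indices. Longer loops have index at least $j+2$, so they do not affect homology in degrees at most $j$. Comparison with (2) gives $j=m$ and shows that exactly one component has this index. That component is invariant under $V\mapsto-V$, so its dimension satisfies $\nu\ge1$.

All classes coming from $F_x$ have degree at most $i-m=m+\nu$, and $m+\nu<m+d-1<q$. Since $b_{m+d-1}=1$, we must have $i=m+d-1$. This gives $m=d-1-\nu<d-1$. But then $2m+d-1=i+m$ lies strictly between $i$ and $q$, where there is no homology. This contradicts $b_{2m+d-1}=1$. ∎

*Proof of Theorem 3.2(a):* By Sard's theorem, almost every $U$ satisfies the hypotheses of Lemma 4.6. Fix such a $U$, and suppose that $\gamma_U|_{[-t_0,t_0]}$ is not minimizing for some $t_0<\pi/2$. We may take $t_0$ good.

Choose a shortest vector $\xi(t_0)$ over $p_U(t_0)$ and extend it to a lift. Lemma 4.4 gives
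$$\|\xi(0)\|\le\|\xi(t_0)\|+2t_0<4t_0<2\pi .$$
So $\xi(0)=0$ by Lemma 4.6. Uniqueness of lifts gives $\xi(t)=2t\,\Phi_{-t}U$, which contradicts $\|\xi(t_0)\|<2t_0$.

By continuity, every geodesic segment of length $\pi$ minimizes. No longer segment does, because the period is $2\pi$. The injectivity radius and the diameter of $N$ both equal $\pi$. ∎

### E. From Local to Global Symmetry

*Proof of Theorem 3.2(b):* Here $\tilde M$ is symmetric. Let $g$ be a nontrivial deck transformation. Choose $x\in\tilde M$ of minimal displacement and a shortest vector $\eta$ from $x$ to $gx$. Minimality gives $dg(\eta)=P_\eta\eta$.

Let $\tau$ be the transvection along $\gamma_\eta$ taking $x$ to $gx$, and write $g=\tau\sigma$. The isometry $\sigma$ fixes $x$ and $\eta$, so it commutes with $\tau$. Its differential at $x$, also denoted $\sigma$, is the inverse holonomy of a geodesic loop in $M$. It is an involution by (1). Hence $g^2=\tau^2$.

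Let $R$ be the curvature tensor. Choose a common eigenvector $u\perp\eta$ with
$$R(u,\eta)\eta=\kappa u,\qquad \sigma u=\varepsilon u,\qquad \varepsilon=\pm1.$$
We claim that $(\kappa,\varepsilon)$ is $(\pi^2,-1)$ or $(0,1)$.

*Case $\kappa\ne0$.* In $M$, let $\xi_s$ be the short vector over the same pair as $\eta+su$. By Lemma 4.1 and the density of regular vectors, $\sigma_s=P_{\eta+su}^{-1}P_{\xi_s}$ is an involution for small $s$. The variation of parallel transport is the integral of the curvature along the Jacobi field, so
$$\frac{d\sigma_s}{ds}\Big|_{s=0}=\pm\frac{1-\cos\sqrt\kappa}{\kappa}\,R(\eta,u)\,\sigma .$$
This derivative anticommutes with $\sigma$. On the other hand, $\sigma R(\eta,u)=\varepsilon R(\eta,u)\sigma$ and $R(\eta,u)\neq0$. Therefore
$$(1+\varepsilon)(1-\cos\sqrt\kappa)=0 .$$
The same computation for $g^2$ and $2\eta$, where the involution is the identity, gives $\cos(2\sqrt\kappa)=1$. Since $\gamma_\eta$ minimizes, $\kappa\le\pi^2$. Thus $\kappa=\pi^2$ and $\varepsilon=-1$.

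*Case $\kappa=0$.* Now $\eta$ and $u$ span a totally geodesic flat. Let $\psi(a,b)\in\mathbb{R}^n$ be the image of $\exp_x(a\eta+bu)$. Condition (1) gives
$$\langle\psi_a(z),\psi_b(z')\rangle=\langle\psi_b(z),\psi_a(z')\rangle\qquad(z,z'\in\mathbb{R}^2).$$
Suppose $\varepsilon=-1$. Then $\psi(a+1,-b)=\psi(a,b)$. Applying this glide reflection to $z'$ changes the sign of only one side, so both sides vanish.

The values of $\psi_a$ and of $\psi_b$ therefore span orthogonal subspaces. Since $\psi_{ab}$ lies in both, it is zero. Hence $\psi_b(0,0)=\psi_b(1,0)=-\psi_b(0,0)$, which is impossible for an immersion. This proves the claim.

Identify $T_x\tilde M$ with the space $\mathfrak p$ of infinitesimal transvections at $x$. In both cases,
$$\mathrm{Ad}(\tau)u=e^{\mathrm{ad}\,\eta}u=\varepsilon u=\mathrm{Ad}(\sigma)u.$$
So $\mathrm{Ad}(g)$ fixes every such $u$, and it also fixes $\eta$. Thus $g$ commutes with the transitive group generated by $\exp\mathfrak p$, and its displacement is constant.

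The point $x$ may therefore be chosen arbitrarily. The geodesic symmetry $s_x$ satisfies $s_xgs_x=\tau^{-1}\sigma=g^{-1}$. It normalizes the deck group and descends to $M$. ∎

## V. EXAMPLES

### A. Rank-One Tensors

Theorem 3.1 applies to $\{x^{\otimes k}:\|x\|=1\}$, to the unit-norm tensors $x_1\otimes\dots\otimes x_k$, and to Plücker embeddings of Grassmann manifolds.

In the first example, let $x$ move through an angle $t$ on a great circle. The eigenvalues of $B_\xi$ are
$$\cos^{k-1}t\qquad\text{and}\qquad\cos^kt-(k-1)\cos^{k-2}t\,\sin^2t .$$
The canonical transporter therefore equals parallel transport as long as $|t|<\pi/2$ and $(k-1)\tan^2t<1$. For $k=1$ this is the range $x^T\tilde x>0$ considered in [1].

### B. The Stiefel Manifold

Consider the orthonormal $r\times p$ matrices, $2\le p<r$, with the Euclidean metric. Take the geodesic with columns $x_1=e_1\cos t+e_{p+1}\sin t$ and $e_2,\dots,e_p$. Define tangent vectors by their first two columns, the others being zero:
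$$a=(e_2,-x_1)/\sqrt2,\qquad b=(0,\dot x_1).$$
Their covariant derivatives are $-b/\sqrt2$ and $a/\sqrt2$. So, relative to this frame, parallel transport is rotation by $t/\sqrt2$.

The projection splits along the plane of $a,b$ and its orthogonal complement. On that plane its matrix is
$$\begin{pmatrix}(1+\cos t)/2&-\sin t/\sqrt2\\ \sin t/\sqrt2&\cos t\end{pmatrix}.$$
For small $t$, its polar factor is rotation by
$$\arctan\frac{2\sqrt2\sin t}{1+3\cos t}=\frac t{\sqrt2}+\frac{t^3}{24\sqrt2}+O(t^5).$$
The standard embedding is therefore not exact.

### C. Exact Spheres That Are Not Equivariant

Let $d\ge2$ and let $A$ be a symmetric matrix that is not a multiple of $I$. For $x,y\in S^d$, put $c=x^Ty$, $f=(1-c)^2$ and $g=2(1-c^2)$. Define
$$k_0=(1+c)^4,\qquad k_1=f\,(x^TAx+y^TAy)-g\,(x-y)^TA(x-y).$$
Let $\mathcal P$ be the space of restrictions to $S^d$ of polynomials of degree at most four. Both kernels are symmetric elements of $\mathcal P\otimes\mathcal P$, and $k_0$ is positive definite. For small $\epsilon\neq0$ we can thus write
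$$k_0+\epsilon k_1=\langle\phi(x),\phi(y)\rangle,$$
where the components of $\phi$ form a basis of $\mathcal P$. In particular, $\phi$ is an embedding.

Since $k_1=O(\|x-y\|^4)$, the induced metric is round. The embedding is not equivariant, because
$$\|\phi(x)-\phi(-x)\|^2=32-16\epsilon\,x^TAx$$
is not constant.

Condition (1) is linear in the mixed differential of the kernel, and it holds for $k_0$ by Theorem 3.1. To check it for $k_1$, let $x=\gamma(s)$ and $y=\gamma(t)$ lie on a great circle. Constant vectors $w,w'$ orthogonal to its plane are parallel along it. The mixed derivative of $k_1$ in the directions $w,w'$ is a combination of $w^Tw'$ and $w^TAw'$, so it is symmetric.

For the remaining components, put $\beta(t)=w^TA\gamma(t)$, and regard $f,g$ as functions of $r=t-s$. Using $\beta''=-\beta$, we obtain
$$\begin{aligned}
\partial_t\,d_xk_1(w)-\partial_s\,d_yk_1(w)
&=2f'\,\big(\beta(s)+\beta(t)\big)+2g\,\big(\beta'(t)-\beta'(s)\big)\\
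&=4\beta\big(\tfrac{s+t}2\big)\big(f'\cos\tfrac r2-g\sin\tfrac r2\big).
\end{aligned}$$
This vanishes because $f'=2(1-\cos r)\sin r=g\tan(r/2)$. Hence $\phi$ is exact.

## VI. CONCLUSION

We have shown that the canonical transporter computes parallel transport along short geodesics on every equivariantly embedded compact symmetric space. Conversely, given the Blaschke theorem of [10], no isotropic transporter does so on a compact connected analytic submanifold that is not a symmetric space. The proof of the converse uses both compactness and analyticity, and we leave open whether either can be removed. Section V-C shows that describing all exact embeddings of a given symmetric space is a separate problem.
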